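# Accelerated Distributed Estimation of Algebraic Connectivity over Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the algebraic connectivity $\lambda$ of the expected Laplacian of an i.i.d. sequence of random graphs. The expected graph is undirected and connected, and the weights have finite second moments. Di Lorenzo and Barbarossa gave an almost sure convergence theorem for a stochastic power iteration in this setting. We give an accelerated iteration that reaches relative error $\eta$, with high probability and with no eigengap assumption, in
$$\tilde O\Big(R/\eta^2+\sqrt{(1+R)\kappa/\eta}\Big)$$
time slots. Here $\kappa$ is the ratio of a known degree parameter to $\lambda$, and $R$ is a relative variance that need not be known. Undirected links that are present with probability at least $p$ give $R\le 1/p$, whatever their spatial correlation. General streaming eigenvector bounds are at least linear in the condition number of the Laplacian. The method also returns an approximate Fiedler vector. On balanced graphs, and in exact arithmetic, it has a distributed implementation with the same time bound, one broadcast scalar per node per slot, and a constant number of registers per node. For $R\ge1$, a lower bound shows that the time is optimal up to logarithms and, in the second term only, a factor $\eta^{-1/2}$.

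## I. Introduction

The speed at which an ad-hoc network can average, synchronize or coordinate is governed by its algebraic connectivity, the second smallest eigenvalue of the graph Laplacian. The associated Fiedler vector locates the bottleneck [2]. When packets are lost at random, the relevant Laplacian is the expected one, which no node observes. Estimating its connectivity matters most in poorly connected networks, and these are the networks on which power iterations are slowest.

For a fixed graph, distributed spectral methods are given in [3], [4], among others. Chebyshev and Lanczos methods reduce the iteration count to about the square root of that of the power method [5]. For random graphs, Di Lorenzo and Barbarossa [1] proposed a stochastic power iteration with diminishing steps, related to the recursion of Oja and Karhunen [6]. Their Theorem 1 asserts almost sure convergence to $\lambda$ and to the Fiedler vector, with no finite-time error bound. Their distributed version runs two average consensus loops inside every iteration and requires balanced graphs.

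Finite-time bounds for Oja's recursion were later obtained in [7], [8], and were applied to gossip networks with an eigengap in [9]. The closest result is that of Gu, Kumar, Tian and Yang [10], which allows general random matrices and needs no eigengap. Applied to a shifted Laplacian, it finds a vector with Rayleigh quotient at most $(1+\eta)\lambda$, with constant probability, from
$$\tilde O\Big(\frac{V}{\eta^2\lambda^2}+\frac{\lambda_N}{\eta\lambda}\Big)\tag{1}$$
samples. Here $V$ is the matrix variance, $\lambda_N$ is the largest eigenvalue of the expected Laplacian, and $\tilde O$ hides logarithmic factors. The momentum method of [11] reduces the number of iterations by using mini-batches or variance reduction. Like the shift-and-invert method of [12], it has a streaming sample bound governed by the absolute variance. Acceleration with one sample per step is known for least squares [13] and for gossip averaging [14], where the sampled matrices are positive semidefinite.

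None of these results gives square-root acceleration for connectivity estimation when each slot supplies one random graph and lost packets are not retransmitted. On an $N$-node square grid with a fixed failure probability, even the second term of (1) is of order $N/\eta$, although a message crosses the network in about $\sqrt N$ slots.

In this work we obtain that acceleration. The contributions are: 1) a finite-time theorem for the eigenvalue and the eigenvector, whose bound is never worse than (1) up to logarithms and equals $\tilde O(\eta^{-2}+\sqrt{N/\eta})$ on the grid; 2) almost sure convergence of both estimates at rate $k^{-1/2}$ up to logarithms, for any multiplicity of $\lambda$; 3) a distributed implementation in which polylogarithmically many floods replace the average consensus loops; 4) a lower bound for all distributed protocols.

Section II presents the model, the algorithm and its distributed implementation. Section III gives the lower bound, and Section IV concludes. The proofs are in the appendices.

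## II. Accelerated Estimation over Random Graphs

### A. Graph Model

There are $N\ge2$ nodes. In slot $k$, node $i$ hears node $j$ with weight $a_{ij}[k]\ge0$. The Laplacian acts by
$$(L[k]x)_i=\sum_j a_{ij}[k](x_i-x_j).$$
Write $L[k]=\bar L+\tilde L[k]$, where $\bar L=\mathbb EL[k]$, and let $\Pi=I-\mathbf 1\mathbf 1^T/N$. Logarithms are natural, and $C$ denotes absolute constants whose value may change.

*Assumption A.1 (Connectivity on average):* The matrices $L[k]$ are i.i.d., and $\bar L$ is symmetric with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

Individual graphs may be directed and disconnected, and the links of one slot may be correlated. Put $\lambda=\lambda_2$. Let $\mathcal E$ be its eigenspace and let $u_i$ be orthonormal eigenvectors of $\bar L$. We use $\|x\|_*^2=x^T\bar Lx$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$, which satisfy
$$\frac2{\sqrt N}\|\Pi x\|\le\operatorname{osc}x\le\sqrt{2/\lambda}\,\|x\|_*.\tag{2}$$

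*Assumption A.2 (Second moments):* There are $D>0$ and $R\ge0$ such that, for all $x$,
$$\mathbb E\|\Pi L[k]x\|^2\le D\|x\|_*^2,\qquad \mathbb E\,(\tilde L[k]x)^T\bar L^{+}(\tilde L[k]x)\le R\|x\|_*^2,\tag{3}$$
where $\bar L^+$ is the pseudoinverse.

Set $\kappa=D/\lambda$. Jensen's inequality gives $\lambda_N\le D$, so $\kappa\ge1$. The numbers $\kappa$ and $1+R$ are analogues of the two condition numbers in [13].

*Random link failures:* The following cases show the size of the parameters.

- If $\sum_ja_{ij}[k]\le d$ for all $i$, Cauchy–Schwarz gives $\|L[k]x\|^2\le d\sum_{i,j}a_{ij}[k](x_i-x_j)^2$, so $D=2d$ is admissible. The first inequality in (3) always implies the second with $R=\kappa-1$. Thus A.2 holds for the finitely valued Laplacians of [1].
- Suppose the links of a fixed weighted graph fail symmetrically, and each is present with probability at least $p$. Then $Z=(\bar L^+)^{1/2}L[k](\bar L^+)^{1/2}$ has its spectrum in $[0,1/p]$. Hence $Z^2\preceq Z/p$, and $R=1/p-1$ is admissible for every topology and every spatial correlation.
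- Suppose the directed links of an unweighted undirected graph are present independently, each with probability $p$. Summing their variances shows that $R=2\max_i\bar L^+_{ii}$ is admissible.

### B. Accelerated Stochastic Power Iteration

Fix a block length $T$. Given a shift $s\ge0$ and a resolution $\Delta>0$, put
$$\varepsilon=\frac1{16(D+\Delta T)},\qquad \beta=\frac{36}{\Delta T^2}.\tag{4}$$
A *block* with input $x$ starts from $x[0]=x$ and $v[0]=0$. It uses $T$ fresh slots to compute
$$\begin{aligned}g[k]&=L[k]x[k]-s\,x[k],\\ x[k+1]&=x[k]+v[k]-\varepsilon g[k],\\ v[k+1]&=v[k]-\beta g[k],\end{aligned}\tag{5}$$
and returns $\Phi x=T^{-1}\sum_{k=0}^{T-1}x[k]$. Thus $\Phi$ is a random matrix. It combines a momentum step of the kind used in [13], [14] with iterate averaging [15].

The idea is that, in the mean, modes below $s$ grow while modes above $s$ stay bounded. The term with $\varepsilon$ damps the noise that link failures inject into the high modes.

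For an integer $m$, a *test* draws $y_0\sim\mathcal N(0,I)$ and computes $y_{j+1}=\Phi_jy_j$ over successive blocks. The test is *positive* if $\operatorname{osc}y_m>3^m$. Table 1 uses tests to shrink an interval $[\ell,\ell+3\Delta]$ around $\lambda$.

> **Table 1: Centralized Accelerated Power Iteration**
>
> The inputs are $D,T,m,\delta,\eta$. Set $\ell=0$, $\Delta=D/3$ and $r=\lceil4\log(m/\delta)\rceil$.
>
> 1. Repeat the following stage $m$ times. Run $r$ tests with $s=\ell+2\Delta$. If at most half are positive, replace $\ell$ by $\ell+\Delta$. Then replace $\Delta$ by $2\Delta/3$.
> 2. Output $z=\ell$.
> 3. With $\Delta=\eta z$ and $s=z+2\Delta$, compute $y_{m+1}$ from a fresh Gaussian $y_0$. Output $f=\Pi y_{m+1}/\|\Pi y_{m+1}\|$.
>
> If a denominator vanishes, the vector output is arbitrary.

***Theorem 1:*** There are absolute constants $C_0,C_1$ with the following property. Let A.1 and A.2 hold, let $0<\eta\le1$ and $0<\delta<1$, and suppose that
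$$m\ge10\log\frac{NT}\delta,\qquad T\ge C_0\left(\frac{mR}{\eta^2}+\sqrt{\frac{(1+R)\kappa}{\eta}}\right).\tag{6}$$
Then Table 1 uses at most $2m^2rT$ slots, and:

(a) With probability at least $1-\delta$, we have $|z-\lambda|\le\eta\lambda/2$.

(b) Let $\delta'=C_1(1+mR/\eta^2)/T$, which is at most $1/10$. With probability at least $1-\delta-\delta'$, we also have
$$(1-C_1\eta)\,f^T\bar Lf\le\lambda,\qquad \operatorname{dist}(f,\mathcal E)\le C_1\eta\,\frac{\lambda_+}{\lambda_+-\lambda}.\tag{7}$$
Here $\lambda_+$ is the smallest eigenvalue larger than $\lambda$. If there is none, then $f\in\mathcal E$.

**Proof.** See Appendix B. ∎

Steps 1 and 2 use neither $R$ nor $\eta$. So, if (6) holds with $\eta=1$, we may apply (a) with the smallest admissible $\eta$. With probability at least $1-\delta$, this gives
$$|z-\lambda|\le C\left(\lambda\sqrt{\frac{mR}{T}}+\frac{(1+R)D}{T^2}\right).\tag{8}$$
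The statistical error is proportional to $\lambda$, and the other term decays as $T^{-2}$. For $R=0$, Theorem 1 recovers the Chebyshev count $\tilde O(\sqrt{\kappa/\eta})$.

*Remark 1:* To compare with (1), let $V\ge\|\mathbb E\tilde L^T\Pi\tilde L\|$. Then $R=V/\lambda^2$ and $D=\lambda_N+V/\lambda$ are admissible. For these values, $\sqrt{(1+R)\kappa}\le\lambda_N/\lambda+V/\lambda^2$. Our slot count is therefore at most (1), up to logarithms.

*Distributed implementation:* Recursion (5) and the Gaussian initialization are local. The only global quantities in a test are a maximum and a minimum. A *flood* of length $F$ computes a maximum as follows: for $F$ slots, each node broadcasts the largest value it has seen. Minima are treated in the same way.

> **Table 2: Distributed Accelerated Power Iteration**
>
> Every node follows Table 1, with these changes.
>
> 1. During a block, node $i$ broadcasts $x_i[k]$ and computes $g_i[k]$ from the packets that arrive.
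> 2. After each test, two floods provide the maximum and the minimum of $y_m$.
> 3. After the last block, two floods are applied to $y=y_{m+1}$. Node $i$ outputs its entry of $(y-\mathbf 1\min y)/\operatorname{osc}y$, which is $f$ up to a common shift and a positive scale.

***Theorem 2:*** Assume the hypotheses of Theorem 1 and one of the following:

(i) The graphs are balanced, that is, $\mathbf 1^TL[k]=0$, and $F=mT$.

(ii) The links that are present with probability at least $p$ form a strongly connected graph of diameter $H$, and $F\ge(2H+24m)/p$.

Then Table 2 uses at most $2m^2rT+4mrF$ slots. Outside an additional event of probability at most $\delta$, all nodes obtain the same $z$, and the conclusions of Theorem 1 apply.

**Proof.** See Appendix C. ∎

*Remark 2:* Each node stores a constant number of scalars and broadcasts one per slot. The nodes share a slot counter and the input parameters. They need no identifiers, acknowledgments or per-neighbor state. As in [1], arithmetic is exact.

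We next give a quantitative counterpart of the almost sure statement in [1]. For $n=1,2,\dots$, run either table with
$$T=2^n,\quad\delta=2^{-n},\quad m=20n,\quad\eta=\min\{1,n^22^{-n/2}\},\quad F=mT.$$
Let $z[k]$ and $f[k]$ come from the last run completed by slot $k$. This schedule requires only $D$.

***Corollary 1:*** Under A.1 and A.2, almost surely,
$$|z[k]-\lambda|+\operatorname{dist}(f[k],\mathcal E)=O\big(k^{-1/2}\log^{7/2}k\big).$$
For Table 2 this holds at every node, and balance is not required.

**Proof.** For large $n$, condition (6) holds. So does (ii), because the links of positive probability form a connected graph. Moreover $\delta+\delta'=O(n^{-3})$. By the Borel–Cantelli lemma, all but finitely many runs succeed. During run $n+1$ we have $2^n\le k\le Cn^32^n$, so $n^22^{-n/2}=O(k^{-1/2}\log^{7/2}k)$. ∎

*Example – Paths and grids:* Let undirected unit links fail independently, with a fixed probability in $(0,1)$. Then $D$, $R$ and $V$ are of order one. Up to logarithms, the slot counts are as follows.

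| Network | Bound (1) | Theorems 1 and 2 |
|---|---|---|
| Path, $\lambda\asymp N^{-2}$ | $N^4/\eta^2+N^2/\eta$ | $1/\eta^2+N/\sqrt\eta$ |
| Square grid, $\lambda\asymp N^{-1}$ | $N^2/\eta^2+N/\eta$ | $1/\eta^2+\sqrt{N/\eta}$ |

Our grid bound also holds when the two directions of each link fail independently. In that case $R=O(\log N)$, since effective resistances in the grid are $O(\log N)$, and $H=O(\sqrt N)$.

## III. Limits of Distributed Estimation

We now allow identifiers, shared randomness, unlimited memory and unlimited messages. In each slot, a node learns only the weights of its active incoming links and the messages sent over them.

***Theorem 3:*** Let $R\ge1$, $\kappa_0\ge8(1+R)$ and $0<\eta\le1/4$, and put $N=2\lfloor\sqrt{\kappa_0/(8(1+R))}\rfloor$. Consider the laws of undirected graphs on $N$ nodes that satisfy A.1 and A.2 with this $R$, with $D=4$, and with $\kappa\le\kappa_0$. Suppose that, under each such law, a $K$-slot protocol lets each node estimate $\lambda$ within $\eta\lambda$ with probability at least $2/3$. Then
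$$K\ge\max\left\{\frac{R}{41\eta^2},\ \frac{\sqrt{(1+R)\kappa_0}}{17}\right\}.$$

**Proof.** See Appendix D. ∎

The first bound holds even for an observer who sees every graph in full. In the range of Theorem 3, Table 2 is thus optimal up to logarithms both for fixed $\eta$ and for $\eta\le(R/\kappa_0)^{1/3}$. Between these regimes, the gap is at most a further factor $\eta^{-1/2}$.

## IV. Conclusions

For i.i.d. random graphs with a symmetric connected mean and bounded relative variance $R$, link failures do not prevent Chebyshev-type acceleration. Up to logarithms, they add a statistical cost $R/\eta^2$ that does not depend on the condition number. The constants in our proofs are large, and we have optimized neither them nor the logarithms. We have not analyzed finite precision, and we do not know whether the factor $\eta^{-1/2}$ is necessary for protocols with short messages.

## Appendix A: Analysis of One Block

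For an eigenvalue $a$ of $\bar L-sI$, the mean of (5) is governed by
$$A=\begin{pmatrix}1-\varepsilon a&1\\-\beta a&1\end{pmatrix}.$$
Let $(p_k,q_k)^T=A^k(1,0)^T$, and let $h_k$ be the first entry of $A^k(\varepsilon,\beta)^T$. Define
$$\varphi(a)=\frac1T\sum_{k<T}p_k,\qquad G_k=\sum_{j<k}h_j.$$
The identity $(A-I)(1,0)^T=-a(\varepsilon,\beta)^T$ and the second row of $A$ give
$$aG_k=1-p_k,\qquad q_T=-\beta aT\varphi(a).\tag{9}$$

***Lemma 1:*** Let $T\ge6$, $\beta\le\varepsilon/2$ and $-3\Delta\le a\le D$. Put $t=\max\{a,\Delta\}$.

(a) If $a\ge0$, then $\varphi(a)^2\le2$. If $a>0$, then
$$\varphi(a)^2\le\frac{\Delta}{18a},\qquad\sum_{k\ge0}h_k^2\le\frac43\Big(\frac\varepsilon a+\frac{\beta}{\varepsilon a^2}\Big).$$

(b) For $0\le k\le T$,
$$|p_k|\le C,\qquad|h_k|\le\frac C{\Delta T},\qquad|G_k|\le\frac Ct,\qquad\varphi(a)^2\le\frac{C\Delta}t.$$

(c) On $a\le0$, the function $\varphi$ is positive and nonincreasing. If $a\le-\Delta$, then $\varphi(a)\ge4$.

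**Proof.** (a) We have $\varphi(0)=1$. For $a>0$, put $e=\varepsilon a\le1/16$ and $b=\beta a\le e/2$. Consider the quadratic form
$$W(x,v)=x^2-xv+\Big(1-\frac{e-b}2\Big)\frac{v^2}b.$$
Since $|xv|\le\frac{\sqrt b}2(x^2+v^2/b)$, we have $W\ge\frac12(x^2+v^2/b)$. Direct expansion gives
$$W\big((1-e)x+v,\ v-bx\big)-W(x,v)=-(e-b)\Big(2-e+\frac b2\Big)x^2\le-\frac34e\,x^2.\tag{10}$$
As $W(1,0)=1$, it follows that $p_k^2\le2$ and $q_k^2\le2b$. With (9) and (4), these give both bounds on $\varphi$. Also $W(\varepsilon,\beta)\le\varepsilon^2+\beta/a$. Summing (10) along the orbit of $(\varepsilon,\beta)$ gives the bound on $\sum h_k^2$, and shows that
$$h_k^2\le2(\varepsilon^2+\beta/a).\tag{11}$$

(b) For $a\ge\Delta$, use $p_k^2\le2$, part (a), (9) and (11). For $-3\Delta\le a\le\Delta$, pass to the coordinates $(x,Tv)$. There $A$ becomes
$$I+\frac1T\begin{pmatrix}-\varepsilon aT&1\\-\beta aT^2&0\end{pmatrix}.$$
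By (4), the last matrix has entries bounded by an absolute constant. Hence the first $T$ powers of $A$ have norm at most $C$ in these coordinates. The vector $(\varepsilon,T\beta)$ has norm at most $37/(\Delta T)$, and all four bounds follow.

(c) Each $p_k$ and $q_k$ is a polynomial in $-a$ with nonnegative coefficients, and $p_k(0)=1$. This proves the first claim. For $a\le-\Delta$, we obtain in turn $p_k\ge1$, $q_k\ge k\beta\Delta$ and $p_k\ge1+\beta\Delta\binom k2$. Hence $\varphi(a)\ge1+\beta\Delta(T-1)(T-2)/6\ge4$. ∎

We now include the noise. Sums over $i$ below run from $2$ to $N$. Put
$$a_i=\lambda_i-s,\quad t_i=\max\{a_i,\Delta\},\quad\omega=1+\frac s\Delta,\quad M=\sum_i\varphi(a_i)u_iu_i^T,$$
and define
$$\|x\|_\circ^2=\sum_i\frac{t_i^2}{\lambda_i}(u_i^Tx)^2.$$
Since $\lambda_i\le s+t_i\le\omega t_i$, we have $\|x\|_*\le\omega\|x\|_\circ$. The next proof is a mean-square small-gain argument, in the spirit of [16].

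***Lemma 2:*** There are absolute constants $C_2,C_3$ with the following property. Suppose that
$$0\le s\le\lambda+3\Delta,\qquad T\ge C_2\Big(1+R\omega^2+\sqrt{(1+R)D/\Delta}\Big),\tag{12}$$
and put $\gamma=C_3R\omega^2/T$. For every fixed $x$, the error $\zeta=\Pi\Phi x-Mx$ satisfies
$$\mathbb E\zeta=0,\qquad\omega^2\,\mathbb E\|\zeta\|_\circ^2\le\gamma\|x\|_*^2.\tag{13}$$
Consequently,
$$\mathbb E\|\Phi x\|_*^2\le\big(\max_i\varphi(a_i)^2+\gamma\big)\|x\|_*^2.\tag{14}$$

**Proof.** By (4) and (12),
$$(1+R)\frac\beta\varepsilon=576(1+R)\Big(\frac D{\Delta T^2}+\frac1T\Big)\le576\,(C_2^{-2}+C_2^{-1}).\tag{15}$$
So Lemma 1 applies to every $a_i$ when $C_2$ is large.

Let $\xi_i[k]=u_i^T\tilde L[k]x[k]$. These are martingale differences in $k$. By (3),
$$\sum_i\mathbb E\xi_i[k]^2\le D\,\mathbb E\|x[k]\|_*^2,\qquad\sum_i\frac{\mathbb E\xi_i[k]^2}{\lambda_i}\le R\,\mathbb E\|x[k]\|_*^2.\tag{16}$$
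Projecting (5) on $u_i$ gives
$$u_i^Tx[k]=p_k(a_i)\,u_i^Tx-\sum_{j<k}h_{k-1-j}(a_i)\,\xi_i[j].\tag{17}$$
Set $S=\sum_{k<T}\mathbb E\|x[k]\|_*^2$, which is finite by induction on $k$, and set $H_i=\sum_{k<T}h_k(a_i)^2$. Orthogonality of martingale differences yields
$$S\le CT\|x\|_*^2+\sum_{j<T}\sum_i\lambda_iH_i\,\mathbb E\xi_i[j]^2.$$

If $\lambda_i>2s$, then $a_i\ge\lambda_i/2$, and Lemma 1(a) gives $\lambda_iH_i\le3\varepsilon+6\beta/(\varepsilon\lambda_i)$. If $\lambda_i\le2s$, then Lemma 1(b) gives $\lambda_iH_i\le C\lambda_i/(\Delta^2T)\le C\omega^2/(T\lambda_i)$. Therefore, by (16),
$$S\le CT\|x\|_*^2+\Big(3\varepsilon D+\frac{6R\beta}\varepsilon+\frac{CR\omega^2}T\Big)S.$$
Here $3\varepsilon D\le3/16$. By (12) and (15), the coefficient of $S$ on the right is at most $1/2$ when $C_2$ is large. Thus $S\le CT\|x\|_*^2$.

Averaging (17) over $k$ gives
$$u_i^T\zeta=-\frac1T\sum_{j<T}G_{T-1-j}(a_i)\,\xi_i[j].$$
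So $\mathbb E\zeta=0$. Since $|G_k(a_i)|\le C/t_i$, orthogonality and (16) give
$$\mathbb E\|\zeta\|_\circ^2\le\frac{CRS}{T^2}\le\frac{C_3R}T\|x\|_*^2.$$
This proves (13), and (14) follows. ∎

## Appendix B: Proof of Theorem 1

We first analyze a single test. The lower bound on growth uses a second-moment argument of the kind found in [7].

***Lemma 3:*** Assume (12), $m\gamma\le1$, $\kappa\le T^2$ and $m\ge10\log(NT)$.

(a) If $\lambda\ge s$, the test is positive with probability at most $1/T$.

(b) If $\lambda\le s-\Delta$, the test is positive with probability at least $1-m\gamma-1/T$.

**Proof.** (a) We have $\mathbb E\|y_0\|_*^2=\operatorname{tr}\bar L\le ND$. Lemma 1(a) and (14) give $\mathbb E\|y_m\|_*^2\le3^mND$. By (2) and Markov's inequality,
$$\mathbb P(\operatorname{osc}y_m>3^m)\le2N\kappa\,3^{-m}\le1/T.$$

(b) By Lemma 1, $\varphi_*=\varphi(\lambda-s)$ is at least $4$ and equals $\max_i|\varphi(a_i)|$. Let $\Psi=\Phi_{m-1}\cdots\Phi_0$ and $X=u_2^T\Psi u_2$. The blocks are independent, so (13) and (14) give
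$$\mathbb EX=\varphi_*^m,\qquad\mathbb EX^2\le\lambda^{-1}\mathbb E\|\Psi u_2\|_*^2\le(\varphi_*^2+\gamma)^m.$$
By Chebyshev's inequality,
$$\mathbb P(X<4^m/2)\le4\big((1+\gamma/16)^m-1\big)\le m\gamma.$$
Given $\Psi$, the variable $u_2^Ty_m$ is a centered Gaussian with standard deviation $\|\Psi^Tu_2\|\ge|X|$. By (2), a negative test forces $|u_2^Ty_m|\le\sqrt N\,3^m/2$. When $X\ge4^m/2$, this has conditional probability at most $\sqrt N(3/4)^m\le1/T$. ∎

We now prove the theorem. The constant $C_0$ is chosen last, large in terms of $C_1,C_2,C_3$. Note that (6) implies $T^2\ge C_0^2\kappa/\eta$. The number of slots is $(m^2r+m+1)T\le2m^2rT$.

*The eigenvalue.* Consider a stage that starts with $\lambda\in[\ell,\ell+3\Delta]$ and $\Delta\ge\eta\lambda/6$. Then $s\le\lambda+2\Delta$ and $\omega\le3+\lambda/\Delta\le9/\eta$. So (6) implies the hypotheses of Lemma 3, with $m\gamma+1/T\le1/10$.

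The next interval is $[\ell,\ell+2\Delta]$ if most tests are positive, and $[\ell+\Delta,\ell+3\Delta]$ otherwise. If $\lambda$ lies in the middle third, both intervals contain it. Otherwise Lemma 3 shows that, given the past, the $r$ tests are independent and each is correct with probability at least $9/10$. By Hoeffding's inequality, the stage loses $\lambda$ with probability at most $e^{-0.32r}\le\delta/m$.

Initially $\lambda\in[0,D]$. After $m$ stages, $\Delta=(D/3)(2/3)^m\le D/(3T^4)<\eta\lambda/6$. Hence, with probability at least $1-\delta$, the first interval with $\Delta<\eta\lambda/6$ contains $\lambda$. All later intervals lie inside this one, whatever the later tests report. This proves (a).

*The eigenvector.* Condition on a value of $z$ with $|z-\lambda|\le\eta\lambda/2$. In step 3 we then have
$$\frac{\eta\lambda}2\le\Delta\le\frac{3\eta\lambda}2,\qquad\lambda+\Delta\le s\le\lambda+3\Delta,\qquad\omega=3+\frac1\eta.$$
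So Lemmas 2 and 3(b) apply. Write $w_j=\Pi y_j$ and $w_{j+1}=Mw_j+\zeta_j$. Put $\nu_j=\omega\|\zeta_j\|_\circ/\|w_j\|_*$. If $w_j=0$, all later $w$ vanish, and we put $\nu_j=0$. By (13), $\mathbb E\nu_j^2\le\gamma$.

Consider the event
$$\operatorname{osc}y_m>3^m,\qquad\|w_0\|_*^2\le\lambda2^{m-1},\qquad\sum_{j=0}^m\nu_j^2\le\frac14.\tag{18}$$
By Lemma 3 and Markov's inequality, it fails with probability at most
$$m\gamma+\frac1T+2N\kappa2^{-m}+4(m+1)\gamma\le9m\gamma+\frac2T.$$
This is at most $\delta'$ for large $C_1$, and $\delta'\le1/10$ if $C_0\ge10C_1$. From now on we work on (18), where $w_0,\dots,w_m$ are nonzero.

The ratio $\rho_j=\|Mw_j\|_*/\|w_j\|_*$ is almost nondecreasing. Indeed, $M$ is self-adjoint for $\langle x,y\rangle_*=x^T\bar Ly$, and $Mw_j$ is within $\|\zeta_j\|_*$ of the line spanned by $w_{j+1}$. For $j<m$, this gives
$$\rho_{j+1}^2\|w_j\|_*^2\ge\frac{\langle w_{j+1},Mw_j\rangle_*^2}{\|w_{j+1}\|_*^2}\ge\|Mw_j\|_*^2-\|\zeta_j\|_*^2,$$
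and therefore
$$\rho_{j+1}^2\ge\rho_j^2-\nu_j^2.\tag{19}$$

By (2) and (18), $\|w_m\|_*>2^m\|w_0\|_*$. So some $j_0\le m-1$ has $\|w_{j_0+1}\|_*\ge2\|w_{j_0}\|_*$, and hence $\rho_{j_0}\ge3/2$. By (19), $\rho_j^2\ge2$ for all $j_0\le j\le m$. In particular,
$$\|w_{j+1}\|_*\ge(\rho_j-\nu_j)\|w_j\|_*\ge\tfrac12\|w_j\|_*\qquad(j=m-1,\ m).\tag{20}$$

Now expand $w_{m+1}=M^2w_{m-1}+M\zeta_{m-1}+\zeta_m$. Lemma 1(b) gives $t_i\varphi(a_i)^2\le C\Delta$, so that
$$\|M^2x\|_\circ\le C(\Delta/\lambda)\|x\|_*,\qquad\|Mx\|_\circ\le C\|x\|_\circ.$$
By (18), $\|\zeta_j\|_\circ\le\eta\|w_j\|_*$. With (20), we conclude that $\|w_{m+1}\|_\circ\le C\eta\|w_{m+1}\|_*$.

Define probabilities $\pi_i=\lambda_i(u_i^Tf)^2/(f^T\bar Lf)$. Since $\lambda_i-\lambda\le4t_i$, the last bound implies
$$\sum_i\pi_i(1-\lambda/\lambda_i)^2\le C_1^2\eta^2.\tag{21}$$
We have $\sum_i\pi_i(1-\lambda/\lambda_i)=1-\lambda/(f^T\bar Lf)$, so Cauchy–Schwarz gives the first part of (7). Next, $f^T\bar Lf\ge\lambda$ implies $\pi_i\le(u_i^Tf)^2$ whenever $\lambda_i=\lambda$. Hence $\operatorname{dist}(f,\mathcal E)^2\le\sum_{\lambda_i>\lambda}\pi_i$, and (21) gives the second part. ∎

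## Appendix C: Proof of Theorem 2

We claim that a flood from a fixed source $j$ misses some node with probability at most $N^2\kappa9^{-m}$.

*Case (i).* We adapt the polynomial method for bounding diameters [17]. For the analysis only, apply $m$ blocks with $s=0$ and $\Delta=\lambda$ to the coordinate vector $e_j$, using the graphs of the flood. Call the result $y$.

Condition (6) implies (12) and $\gamma\le1/18$. By Lemma 1(a) and (14), $\mathbb E\|y\|_*^2\le9^{-m}D$. Balance gives $\mathbf 1^Ty=1$. By induction on the slots, a node that the flood has not reached has zero entries in both $x$ and $v$. If such a node remains at the end, its entry of $y$ is zero, and so $\|\Pi y\|\ge1/N$. Markov's inequality proves the claim.

*Case (ii).* Fix a path of at most $H$ links from $j$ to a target, each present with probability at least $p$. In each slot, given the past, the message advances along this path with probability at least $p$. By the Chernoff bound, it fails to arrive with probability at most
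$$\mathbb P\big(\operatorname{Bin}(F,p)<H\big)\le e^{-Fp/8}\le9^{-m}.$$
A union bound over the targets proves the claim.

Now consider an ideal run that idles during the floods and is told the exact extremes. By A.1, its outputs have the same law as those of Table 1. At the start of each flood, a node holding the extreme value is determined by the past, so the claim applies conditionally. Table 2 agrees with the ideal run until a flood fails.

Condition (6) gives $r\le m$, so there are $2(mr+1)\le4mr\le4m^2$ floods. The probability that one of them fails is at most
$$4m^2N^2\kappa\,9^{-m}\le N^2T^23^{-m}\le\delta.\qquad∎$$

## Appendix D: Proof of Theorem 3

Let $p=1/(1+R)$. Under each of the following laws, all links of the path $1,\dots,N$ are switched on together, and otherwise the graph is empty.

- Under $P_0$, the weights are $1$ and the path is on with probability $p$.
- Under $P_1$, the weights are $1$ and the path is on with probability $p(1+3\eta)<1$.
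- Under $P_2$, the middle link has weight $1/N$, the others have weight $1$, and the path is on with probability $p$.

By Section II-A, all three satisfy A.2 with $D=4$ and the given $R$. Their connectivities satisfy
$$\lambda^{(0)}=4p\sin^2\frac\pi{2N}\ge\frac{8p}{N^2},\qquad\lambda^{(1)}=(1+3\eta)\lambda^{(0)},\qquad\frac{2p}{N^2}\le\lambda^{(2)}\le\frac{4p}{N^2}.$$
For the upper bound on $\lambda^{(2)}$, use the vector equal to $\pm1$ on the two halves. For the lower bound, the total resistance of the expected path is at most $2N/p$. Hence $(\operatorname{osc}x)^2\le(2N/p)\|x\|_*^2$, and the first inequality in (2) applies.

All three laws therefore have $\kappa\le2N^2/p\le\kappa_0$. Since $\eta\le1/4$, an answer that is acceptable under $P_0$ is unacceptable under $P_1$ and under $P_2$. So the output of node 1 under $P_0$ must be at total variation distance at least $1/3$ from its output under each of the other two laws.

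The Kullback–Leibler divergence of $P_1$ from $P_0$ is at most $(3\eta p)^2/(p(1-p))=9\eta^2/R$ per slot. Pinsker's inequality gives $1/9\le9K\eta^2/(2R)$, which implies the first bound.

Couple $P_0$ and $P_2$ by using the same active slots and the same internal randomness. A difference first appears at the ends of the middle link, and it travels at most one hop per active slot. Node 1 thus has the same view under both laws unless at least $N/2$ slots are active. That event has probability at most $2Kp/N$. Hence
$$K\ge\frac N{6p}\ge\frac16\sqrt{\frac{(1+R)\kappa_0}8}\ge\frac{\sqrt{(1+R)\kappa_0}}{17}.\qquad∎$$

## References

[1] P. Di Lorenzo and S. Barbarossa, "Distributed estimation and control of algebraic connectivity over random graphs," *IEEE Trans. Signal Process.*, vol. 62, 2014; arXiv:1309.3200.

[2] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.

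[3] D. Kempe and F. McSherry, "A decentralized algorithm for spectral analysis," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[4] Y. Maus and T. de Vos, "Distributed sparsest cut via eigenvalue estimation," arXiv:2508.19898, 2025.

[5] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, vol. 13, 1992.

[6] E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," *J. Math. Anal. Appl.*, vol. 106, 1985.

[7] P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, "Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm," *COLT*, 2016.

[8] Z. Allen-Zhu and Y. Li, "First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate," *FOCS*, 2017.

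[9] F. Mallmann-Trenn, C. Musco, and C. Musco, "Eigenvector computation and community detection in asynchronous gossip models," arXiv:1804.08548, 2018.

[10] A. Gu, S. Kumar, K. Tian, and C. Yang, "Gap-free streaming PCA beyond rank-one updates: Near-optimal rates and applications to differential privacy," arXiv:2609.26508, 2026.

[11] P. Xu, B. He, C. De Sa, I. Mitliagkas, and C. Ré, "Accelerated stochastic power iteration," *AISTATS*, 2018.

[12] D. Garber, E. Hazan, C. Jin, S. M. Kakade, C. Musco, P. Netrapalli, and A. Sidford, "Faster eigenvector computation via shift-and-invert preconditioning," *ICML*, 2016.

[13] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, "Accelerating stochastic gradient descent for least squares regression," *COLT*, 2018.

[14] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, and A. Taylor, "A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip," *NeurIPS*, 2021.

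[15] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[16] J. C. Willems and G. L. Blankenship, "Frequency domain stability criteria for stochastic systems," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[17] F. R. K. Chung, "Diameters and eigenvalues," *J. Amer. Math. Soc.*, vol. 2, 1989.
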